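# Regret Exponents and Rejected Codewords in Universal Lossy Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In backward-adaptive lossy compression, the decoder tunes a random codebook using what it has already received. Weinberger and Zamir modeled this as a partial monitoring game, and bounded its regret by $\tilde O(T^{m/(m+1)})$ for $m$ reconstruction letters. We ask which minimax regret rates a distortion measure can have in this game. When the decoder remembers indices and reconstructions, as in their model, the possible exponents fill the interval $[0,1/2]$. One game with three reconstruction letters has regret $T^{2-\log_2 3+o(1)}$. The decoder can also remember the codewords rejected before each match, at no cost in rate. Every distortion measure then has regret $0$, $\Theta(\log T)$ or $\Theta(\sqrt T)$, according to an explicit criterion, and a greedy policy attains the logarithmic rate. For Hamming distortion, the rejected codewords lower the regret from $\Theta(\sqrt T)$ to $\Theta(\log T)$.

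## I. Introduction

### A. The Price of Backward Adaptation

A lossy decoder never sees the source, so it must learn a good codebook distribution from indirect evidence. Weinberger and Zamir [1] observed that this makes backward adaptation a partial monitoring game. Finite games of that kind have only four possible regret rates [4]. In compression the game is specified by a distortion measure, and it is natural to ask for the corresponding list: *which regret rates do distortion measures have?* The answer turns out to depend on which part of each codebook search the decoder remembers.

### B. The Online Learning Framework

We use the game of [1, Th. 7]. The reconstruction alphabet $\mathcal Y$ has $m\ge2$ letters. Each source symbol $x$ determines a nonempty *ball* $\{y:\rho(x,y)\le d\}$. Let $\mathcal S$ be the family of distinct balls, and let $N=|\mathcal S|$. Since only the ball of a symbol matters, we identify a distortion measure with $\mathcal S$, and an IID source with a distribution $P$ on $\mathcal S$.

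Fix a floor $0<\eta<1/m$. At round $t$, the encoder and decoder choose an action $Q_t$ from
$$\mathcal Q=\{Q\in\mathcal P(\mathcal Y):Q(y)\ge\eta\text{ for all }y\},$$
and draw a shared codebook $Y_t(1),Y_t(2),\ldots$ IID from $Q_t$. The encoder sends the index $J_t$ of the first codeword in the current ball, at a cost of $\ln J_t$ nats. The reconstruction is $Y_t=Y_t(J_t)$.

Write $u(S)=\sum_{y\in S}u(y)$ for any $u\in\mathbb R^{\mathcal Y}$. Given the ball, the index is geometric, so the mean cost is
$$L_P(Q)=\sum_{S}P(S)\,g(Q(S)),\qquad g(p)=\sum_{j\ge1}(1-p)^j\ln(1+1/j).$$
Let $\operatorname{gap}_P(Q)=L_P(Q)-\min_{\mathcal Q}L_P$. The minimax regret is
$$\mathfrak R_T=\inf_{\text{policies}}\ \sup_P\ \mathbb E\sum_{t\le T}\operatorname{gap}_P(Q_t).$$
A policy may use shared randomness, its past actions, and one of the following observations from each past round:

- *Cost feedback*, $J_t$, with regret $\mathfrak R^{\mathsf c}_T$. The algorithms of [1] use this.
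- *Standard feedback*, $(J_t,Y_t)$, with regret $\mathfrak R^{\mathsf s}_T$. This is the common history defined in [1].
- *Full feedback*, $(Y_t(1),\ldots,Y_t(J_t))$, with regret $\mathfrak R^{\mathsf f}_T$.

The decoder holds the codebook, so all three are available from the same transmitted bits. Clearly $\mathfrak R^{\mathsf f}_T\le\mathfrak R^{\mathsf s}_T\le\mathfrak R^{\mathsf c}_T$.

Let $M_{P,Q}$ be the law of one observation, and let $M_{S,Q}$ be its law given the ball $S$. Both $M_{P,Q}$ and $L_P$ are linear in $P$, and we extend them to signed vectors. Put $D_Q(P\|P')=D_{\rm KL}(M_{P,Q}\|M_{P',Q})$. Point masses are denoted by $e_S$ and $e_y$. Constants $c,C>0$ depend only on $\mathcal S$, $\eta$ and the fixed parameters of a construction.

### C. Contributions

For full feedback we classify all distortion measures (Theorem 4). For standard feedback we determine the exponent of a family of measures with one wildcard symbol, and deduce that every exponent in $[0,1/2]$ occurs (Theorem 5 and Corollary 6). We then separate the two feedback models for Hamming distortion (Theorem 7). A continuum of local exponents persists when the floor is removed (Theorem 8). Finally, for small floors, cost feedback gives exponent $1/2$ for every nontrivial measure (Theorem 9).

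## II. Earlier Approaches and a Baseline

*Adaptive compression.* Natural type selection [2] learns from the reconstructions, and is analyzed for long blocks. Zamir and Rose [3] argued that exploration is necessary at high distortion, and that for memoryless sources the type of the reconstruction is a sufficient statistic. The bound in [1] comes from Lipschitz bandits and has no accompanying converse. The idea of learning from unsuccessful codewords is proposed, without analysis, in the last section of [1].

*Partial monitoring.* Finite games have rates $0$, $\sqrt T$, $T^{2/3}$ or $T$ [4]. Lattimore [5] constructed games with infinitely many outcomes having any exponent in $[1/2,1]$. The classification of games with continuous actions is listed as open in [6]. Our games have finitely many source outcomes and continuous actions, and their exponents are at most $1/2$. A $\sqrt T$ lower bound for smooth, strongly convex bandits is due to Shamir [8]. It concerns a worst-case class of functions, whereas our converses concern a given distortion measure.

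*Borrowed tools.* Our upper bounds charge regret to the prediction error of an estimator, as in the estimation-to-decisions method [9]. The tail calculation in Lemma 13 is of the kind used in sparse mixture detection [10], [11].

We begin with the shape of the cost. For nonzero $w\in\mathbb R_+^{\mathcal S}$, let $Z(w)$ be the set of letters maximizing the *load* $\sum_{S\ni y}w(S)$. The *free set* of $Q$ is $\{y:Q(y)>\eta\}$.

**Lemma 1.** *On $(0,1]$ we have $\ln2\le-g'(p)\le1/p$ and $2/3\le g''(p)\le1/p^2$. An action $Q$ is optimal for $P$ if and only if its free set lies in $Z(w)$, where $w(S)=P(S)|g'(Q(S))|$. In that case, for every action $Q'$,*
$$\operatorname{gap}_P(Q')\ge\tfrac13\sum_SP(S)\,(Q'(S)-Q(S))^2.\tag{1}$$

*Proof.* Differentiate the series for $g$. Its first nonzero term gives each lower bound, and $j\ln(1+1/j)\le1$ gives each upper bound. Thus $L_P$ is convex, and its gradient is minus the load of $w$. The remaining claims follow from first-order optimality and Taylor's theorem. ∎

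In particular, if the free set of $Q$ lies in $Z(w)$, then $Q$ is optimal for the source $P[w,Q]$ whose probabilities are proportional to $w(S)/|g'(Q(S))|$.

Convexity lets known algorithms improve on [1]. The following is the baseline for our results.

**Proposition 2.** *For every $\mathcal S$, we have $\mathfrak R^{\mathsf s}_T\le\sqrt{2T}/\eta$ and $\mathfrak R^{\mathsf c}_T=\tilde O(\sqrt T)$.*

*Proof.* The vector $-J_t\ln(1+1/J_t)\,e_{Y_t}/Q_t(Y_t)$ has conditional mean $\nabla L_P(Q_t)$ and norm at most $1/\eta$. The set $\mathcal Q$ has diameter at most $\sqrt2$, so projected gradient descent [12] gives the first bound. By [7], a convex Lipschitz function observed through unbiased sub-Gaussian evaluations admits regret $\tilde O(\sqrt T)$ in fixed dimension. This applies because $\mathbb P[\ln J_t>z]\le(1-\eta)^{e^z-1}$. ∎

## III. The Minimax Regret of a Distortion Measure

All policies below use the same estimator. Put a uniform prior on the source, and let $\bar P_t$ be the posterior mean before round $t$. It has full support. A *greedy action* is any minimizer $\bar Q_t$ of $L_{\bar P_t}$.

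**Lemma 3.** *For every feedback model, policy and source, $\sum_{t\le T}\mathbb E\,D_{Q_t}(P\|\bar P_t)\le N\ln(T+1)$.*

*Proof.* By linearity, $M_{\bar P_t,Q_t}$ is the predictive law of the next observation. The sum is therefore the divergence between the laws of the transcript under $P$ and under the prior mixture. By data processing, it is at most the corresponding divergence for the source sequence. This is the redundancy of the uniform mixture code, which is at most $\ln\binom{T+N-1}{N-1}$ [13]. ∎

### A. Full Feedback: Three Rates

Call $\mathcal S$ *trivial* if some letter lies in every ball. A nonempty family $\mathcal F\subseteq\mathcal S$ is *balanced on* $Z\subseteq\mathcal Y$ if $Z\subseteq Z(w)$ for some $w$ with support exactly $\mathcal F$. Call $\mathcal S$ *masking* if there are $Z$, $\mathcal F$ and a ball $S$ such that:

1. both $\mathcal S$ and $\mathcal F$ are balanced on $Z$;
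2. $S$ is a union of members of $\mathcal F$;
3. as a function on $Z$, the indicator $\mathbf 1_S$ is not in the span of $\{\mathbf 1_F:F\in\mathcal F\}$.

This can be checked by finitely many linear programs and rank computations, and it does not involve $\eta$.

**Theorem 4.** *For every distortion measure and every $0<\eta<1/m$,*
$$\mathfrak R^{\mathsf f}_T=\begin{cases}0,&\mathcal S\text{ trivial},\\ \Theta(\sqrt T),&\mathcal S\text{ masking},\\ \Theta(\log T),&\text{otherwise}.\end{cases}$$
*In the last case the greedy policy attains the rate, and the lower bound holds even if the decoder sees the past source symbols.*

*Proof outline.* A search that rejects every letter outside $S$ and then accepts $y$ certifies that the ball contains $y$ and lies inside $S$. So a rare ball is estimated accurately unless it is a union of more frequent balls. Without masking, the frequent balls then supply enough curvature to absorb the error. Following the optimizer along the segment from $\bar P_t$ to $P$ gives $\operatorname{gap}_P(\bar Q_t)\le C D_{\bar Q_t}(P\|\bar P_t)$. The proof is in Appendix B. ∎

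Two broad classes are never masking. If no ball contains another, condition 2 forces $S\in\mathcal F$. This covers every measure whose balls have equal size. If any two balls are nested or disjoint, the union in condition 2 can be taken to be disjoint, so condition 3 fails.

For a masking example, take the four edges of the cycle $1,2,3,4$ and all four triples. Let $Z=\mathcal Y$, let $\mathcal F$ be the edges, and let $S=\{1,2,3\}$. The vector $(1,-1,1,-1)$ sums to zero on each edge but not on $S$.

### B. Standard Feedback: A Continuum of Rates

Without the rejected codewords, a rare ball can still reveal itself through an unusually long search. The relevant quantities are
$$\gamma(a,b)=\min\Big\{2,\frac{\ln(1/a)}{\ln(b/a)}\Big\}\quad(0<a<b<1),\qquad \alpha(\gamma_+,\gamma_-)=\frac{\gamma_+-1}{2\gamma_+-\gamma_-}.$$
Note that $\gamma(a,b)\in(1,2]$ is nonincreasing in $b$.

For $m\ge3$, the *wildcard measure* has $\mathcal Y=\{0,\ldots,m-1\}$ and source alphabet $\mathcal Y\cup\{*\}$. An ordinary symbol must be reproduced exactly, and $*$ may be reproduced by any nonzero letter. The balls are the singletons and $G=\mathcal Y\setminus\{0\}$. By Theorem 4, its regret under full feedback is $\Theta(\log T)$.

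**Theorem 5.** *For the wildcard measure, $\mathfrak R^{\mathsf s}_T=T^{\alpha^*+o(1)}$, where*
$$\alpha^*=\alpha^*(m,\eta)=\max_{\eta\le a\le1-(m-1)\eta}\alpha\big(\gamma(a,a+(m-2)\eta),\ \gamma(a,1-\eta)\big).$$

*The policy.* Let $r=T^{\alpha^*-1}$. For $y\in G$, form a *probe* from $\bar Q_t$ by lowering the mass of $y$ to $\eta$ and giving the excess to another letter of $G$. Play this probe with probability
$$\pi_y=\frac1{2m}\min\Big\{1,\frac r{\bar P_t(\{y\})}\Big\},$$
and play $\bar Q_t$ with the remaining probability. The policy thus explores a letter by making it *scarce* in the codebook.

*Proof outline.* Suppose that the singletons inside $G$ have probabilities of order $\epsilon$. Let $\gamma_+$ and $\gamma_-$ be the two arguments of $\alpha$ above. Learning these probabilities at the greedy action costs about $\epsilon^{1-\gamma_+}$. Learning them with $n$ probes costs about $n\epsilon+T\epsilon^{1-\gamma_-}/n$. The learner takes the cheaper option, and the worst $\epsilon$ equates the two. The proof is in Appendix C. ∎

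**Corollary 6.** *As the nontrivial measure $\mathcal S$ and the floor $\eta$ vary, the values taken by $\lim_T\ln\mathfrak R^{\mathsf s}_T/\ln T$ form exactly the interval $[0,1/2]$. Moreover, $\alpha^*(3,1/4)=2-\log_23\approx0.415$.*

For Hamming distortion, forgetting the rejected codewords costs as much as it can. As in [1], the source is an arbitrary distribution on blocks.

**Theorem 7.** *For Hamming distortion on $\{0,1\}^\ell$, with $\ell\ge4$, integer $1\le d<\ell/2$ and $0<\eta<2^{-\ell}$,*
$$\mathfrak R^{\mathsf s}_T=\Theta(\sqrt T),\qquad\mathfrak R^{\mathsf f}_T=\Theta(\log T).$$

The proof is in Appendix D.

Intermediate exponents also arise without a floor. Set $\eta=0$, and let the balls be the six pairs in $\{1,2,3,4\}$, written $12,13,\ldots$. For $0<s_2<s_1$ with $s_1+s_2<1$, let
$$\Sigma=\{Q:Q(1)-Q(4)=s_1,\ Q(2)-Q(3)=s_2\}.$$
The masses of $12,13,24,34$ are constant on this segment. Let $w_0$ be the indicator of these four balls, and let $P_0=P[w_0,Q]$ for any $Q\in\Sigma$. Let $\mathfrak R_T(\delta)$ be the minimax regret under standard feedback over the sources $(1-\delta)P_0+\delta P'$, with $P'$ arbitrary.

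**Theorem 8.** *As $\delta\downarrow0$, both the lower and upper limits in $T$ of $\ln\mathfrak R_T(\delta)/\ln T$ tend to $1/(4-\gamma^*)$, where*
$$\gamma^*=\max\Big\{\gamma\big(\tfrac{1-s_1+s_2}2,1-s_1\big),\ \gamma\big(\tfrac{1+s_1-s_2}2,1-s_2\big)\Big\}.$$
*This local exponent takes every value in $(1/3,1/2]$ as $(s_1,s_2)$ varies.*

The proof is in Appendix E.

### C. Cost Feedback: One Rate

**Theorem 9.** *If $\mathcal S$ is nontrivial and $0<\eta\le1/(2m)$, then $\mathfrak R^{\mathsf c}_T=\tilde\Theta(\sqrt T)$.*

The reason is that the index alone cannot distinguish two balls of equal mass. The proof is in Appendix F.

## IV. Summary and Future Directions

Indices and reconstructions produce every regret exponent in $[0,1/2]$. Adding the rejected codewords leaves only the endpoints. For non-masking measures, the decoder then needs no exploration beyond the floor, and its regret has the same order as if it saw the source.

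These results concern the dependence on the horizon. Our constants can be exponential in $m$ or worse, and we make no claim of computational efficiency. We also leave open a formula for the standard-feedback exponent of an arbitrary measure, and the full classification at $\eta=0$.

## Appendix A: Two Lower-Bound Lemmas

**Lemma 10.** *Suppose that two sources satisfy, for every action $Q$,*
$$\operatorname{gap}_P(Q)+\operatorname{gap}_{P'}(Q)\ge cr,\qquad D_Q(P\|P')\le\frac CT\Big(1+\frac{\operatorname{gap}_P(Q)}r\Big).$$
*Then every policy has regret $\Omega(rT)$ under one of them.*

*Proof.* We may assume that the regret under $P$ is at most $rT$. By the chain rule, the divergence between the transcripts is then at most $2C$. Let $E$ be the event $\sum_t\operatorname{gap}_P(Q_t)\ge crT/2$. The two regrets sum to at least $(crT/2)(\mathbb P_P[E]+\mathbb P_{P'}[E^c])$. By the Bretagnolle–Huber inequality [14, Th. 14.2], the last factor is at least $e^{-2C}/2$. ∎

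A *flat configuration* consists of nonzero weights $w_0,w_1$, a ball $S$ with $w_1(S)>0$, and an action $Q_0$ giving every ball positive mass, such that:

- the free set $Z$ of $Q_0$ lies in $Z(w_0)\cap Z(w_1)$;
- some $u$ supported on $Z$ has $u(S)>0$, and $u(F)=0$ whenever $w_0(F)>0$.

Put $P_i=P[w_i,Q_0]$ for $i=0,1$, and
$$P_\epsilon=(1-\epsilon)P_0+\epsilon P_1,\qquad\mathcal I_\epsilon(Q)=\sum_o\frac{M_{S,Q}(o)^2}{M_{P_\epsilon,Q}(o)}.$$

**Lemma 11.** *Let $\eta\ge0$, $\kappa>0$ and $1\le\gamma_-\le\gamma_+\le2$. Suppose that for all $\epsilon\le1/2$ and all $Q$ with $\operatorname{gap}_{P_0}(Q)\le\kappa$,*
$$\mathcal I_\epsilon(Q)\le\begin{cases}C\epsilon^{\gamma_+-2},&\operatorname{gap}_{P_1}(Q)\le\kappa,\\ C\epsilon^{\gamma_--2},&\text{otherwise}.\end{cases}$$
*Then $\mathfrak R_T=\Omega(T^{\alpha(\gamma_+,\gamma_-)})$. The bound uses only sources that dominate $(1-o(1))P_0$.*

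*Proof.* For large $T$, set
$$\epsilon=T^{-1/(2\gamma_+-\gamma_-)},\qquad r=\epsilon^{1+\gamma_+-\gamma_-},\qquad\lambda=\sqrt{r\epsilon}\le\epsilon.$$
Then $rT=T^{\alpha(\gamma_+,\gamma_-)}$. We check Lemma 10 for $P=P_\epsilon$ and $P'=(1-\lambda)P+\lambda e_S$.

The load of $w_0$ is a positive constant on $Z$, and $\sum_Fw_0(F)u(F)=0$, so $u(\mathcal Y)=0$. Hence $Q_0+su$ is an action for small $|s|$. Since $Q_0$ is optimal for $P$, the derivative of $L_P$ along $u$ vanishes there. Only balls of $P'$-probability $O(\epsilon)$ change mass along $u$. Thus, for small $s>0$,
$$L_{P'}(Q_0+su)\le L_{P'}(Q_0)-c\lambda s+C\epsilon s^2.$$
Take $s$ to be a small multiple of $\lambda/\epsilon$. If $Q'$ is optimal for $P'$, we get
$$c\lambda^2/\epsilon\le\operatorname{gap}_{P'}(Q_0)\le\lambda[g(Q_0(S))-g(Q'(S))]\le C\lambda|Q'(S)-Q_0(S)|,$$
using the optimality of $Q_0$ for $P$ and the convexity of $g$. So the two optimal masses of $S$ differ by at least $c\lambda/\epsilon$. Both sources give $S$ probability at least $c\epsilon$, and (1) yields $\operatorname{gap}_P+\operatorname{gap}_{P'}\ge c\lambda^2/\epsilon=cr$.

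Bounding divergence by $\chi^2$ gives $D_Q(P\|P')\le2\lambda^2\mathcal I_\epsilon(Q)$. Also $\operatorname{gap}_P=(1-\epsilon)\operatorname{gap}_{P_0}+\epsilon\operatorname{gap}_{P_1}$, because $P_0$ and $P_1$ share an optimizer. There are three cases.

- If both gaps are at most $\kappa$, then $D_Q\le Cr\epsilon^{\gamma_+-1}=C/T$.
- If only $\operatorname{gap}_{P_1}$ exceeds $\kappa$, then $D_Q\le Cr\epsilon^{\gamma_--1}=C\epsilon/(rT)$, while $\operatorname{gap}_P\ge\kappa\epsilon$.
- If $\operatorname{gap}_{P_0}>\kappa$, use $\mathcal I_\epsilon\le1/P_\epsilon(S)$ and $r^2T=\epsilon^{2-\gamma_-}\le1$. Then $D_Q\le Cr\le C/(rT)$, while $\operatorname{gap}_P\ge\kappa/2$. ∎

## Appendix B: Proof of Theorem 4

If a letter lies in all balls, giving it all the mass above the floor is optimal for every source. Assume from now on that $\mathcal S$ is nontrivial.

*The logarithmic lower bound.* Start from $w\equiv1$. Choose $y_1\in Z(w)$ and a ball $S_2\not\ni y_1$. Increase $w(S_2)$, if necessary, until $Z(w)$ first contains a letter $y_2\in S_2$. Then $y_1,y_2\in Z(w)$. Their loads are equal and $w>0$, so some ball $S_1$ contains $y_1$ but not $y_2$. For $\theta\in[0,1]$, put
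$$Q^\theta=\eta\mathbf 1+(1-m\eta)\big(\theta e_{y_1}+(1-\theta)e_{y_2}\big),\qquad P^\theta=P[w,Q^\theta].\tag{B.1}$$
This family of sources is smooth and has full support, so its Fisher information is bounded. By (1), $\operatorname{gap}_{P^\theta}(Q)\ge c(Q(S_1)-Q^\theta(S_1))^2$, and $Q^\theta(S_1)$ is affine and nonconstant in $\theta$.

Fix a smooth prior of finite Fisher information that vanishes at the endpoints. By the van Trees inequality [16], any estimate of $\theta$ from $t-1$ source symbols has Bayes squared error at least $c/t$. Summing over $t$ gives $\Omega(\log T)$.

*Masking measures.* Let $w_0$ and $w_1$ balance $\mathcal F$ and $\mathcal S$ on $Z$, and let $Q_0$ have free set $Z$. Condition 3 supplies $u$, so this is a flat configuration.

Consider a full observation $o$ that is possible under $S$. By condition 2, its accepted letter lies in some $F\in\mathcal F$ with $F\subseteq S$. Its rejected letters lie outside $F$, so $M_{F,Q}(o)=M_{S,Q}(o)$. Hence $M_{P_\epsilon,Q}\ge cM_{S,Q}$, and $\mathcal I_\epsilon(Q)\le C$ for all $Q$. Lemma 11 with $\gamma_\pm=2$ gives $\Omega(\sqrt T)$, which Proposition 2 matches.

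*Non-masking measures.* Define
$$P^\sharp(S)=\min_{y\in S}\sum_{F:\,y\in F\subseteq S}P(F),\qquad\|u\|_P^2=\sum_FP(F)u(F)^2.$$

**Lemma 12.** *Let $\mathcal S$ be non-masking, let $P$ have full support, and let $w$ be the weight of Lemma 1 at an optimal action. Then $P^\sharp(S)u(S)^2\le C\|u\|_P^2$ for every ball $S$ and every $u$ supported on $Z(w)$.*

*Proof.* Write $Z=Z(w)$. For $\mathcal F\subseteq\mathcal S$, consider the following system in $v\in\mathbb R^{\mathcal F}$:
$$\sum_{F\in\mathcal F}v(F)\big(\mathbf 1_F(y)-\mathbf 1_F(z)\big)\le0\qquad(y\in\mathcal Y,\ z\in Z).$$
By Hoffman's theorem [15], a vector violating each inequality by at most $\xi$ is within sup-distance $H\xi$ of a solution. There are finitely many such systems, so one constant $H\ge1$ serves for all.

Let $\Lambda=2HN$ and $\tau_0=P^\sharp(S)\ln2/N$. Every $y\in S$ lies in a ball $F\subseteq S$ with $w(F)\ge\tau_0$. By pigeonhole, some $\tau\in\{\tau_0\Lambda^{-i}:0\le i\le N\}$ has no weight in $[\tau/\Lambda,\tau)$. Let $\mathcal F=\{F:w(F)\ge\tau\}$. Then $S$ is a union of members of $\mathcal F$.

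The omitted weights sum to at most $\tau/(2H)$. So $w|_{\mathcal F}$ is within $\tau/2$ of a solution of the system, and that solution is positive. Thus $\mathcal F$ is balanced on $Z$. So is $\mathcal S$, by $w$ itself.

Condition 3 must therefore fail. On $Z$, the function $\mathbf 1_S$ is a combination of the $\mathbf 1_F$, $F\in\mathcal F$. The coefficients can be taken bounded, since there are finitely many triples $(S,\mathcal F,Z)$. Hence
$$u(S)^2\le C\sum_{F\in\mathcal F}u(F)^2\le C\|u\|_P^2/\tau,$$
and $\tau\ge cP^\sharp(S)$. ∎

Let $\bar P$ have full support, let $\bar Q$ be optimal for it, and let $P$ be any source. For $0\le s<1$, put
$$\Delta=P-\bar P,\qquad P_s=\bar P+s\Delta,\qquad\psi(s)=\sum_S\frac{\Delta(S)^2}{P_s^\sharp(S)}.$$
We claim that for every action $Q$,
$$\operatorname{gap}_P(\bar Q)\le C\int_0^1(1-s)\psi(s)\,ds\le C'D_Q(P\|\bar P).\tag{B.2}$$
Together with Lemma 3, this gives the greedy policy regret $O(\log T)$.

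*The first inequality.* Let $Q_s$ be optimal for $P_s$, with $Q_0=\bar Q$, and let $w_s$ be its weight. The masses $Q_s(S)$ are unique by (1), and hence continuous in $s$ by compactness. So $w_s$ and $h(s)=L_\Delta(Q_s)$ are continuous. Since $h(s)$ is a supergradient of the concave function $s\mapsto\min_{\mathcal Q}L_{P_s}$,
$$\operatorname{gap}_P(\bar Q)=\int_0^1\big(h(0)-h(s)\big)\,ds.$$
For $s'>s$ close enough to $s$, continuity gives $Z(w_{s'})\subseteq Z(w_s)$. Thus $u=Q_{s'}-Q_s$ is supported on $Z(w_s)$. By (1),
$$(s'-s)\big(h(s)-h(s')\big)=\operatorname{gap}_{P_{s'}}(Q_s)+\operatorname{gap}_{P_s}(Q_{s'})\ge\tfrac13\|u\|_{P_s}^2.$$
By Cauchy–Schwarz and Lemma 12,
$$\big(h(s)-h(s')\big)^2\le C\Big(\sum_S|\Delta(S)u(S)|\Big)^2\le C\psi(s)\|u\|_{P_s}^2.$$
Therefore $h(s)-h(s')\le C\psi(s)(s'-s)$. The upper right Dini derivative of the continuous function $-h$ is thus everywhere at most the continuous function $C\psi$. It follows that $h(0)-h(s)\le C\int_0^s\psi$, and integrating in $s$ gives the inequality.

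*The second inequality.* Let $\Phi(s)=\sum_oM_{\Delta,Q}(o)^2/M_{P_s,Q}(o)$. Taylor's formula, applied termwise, gives $D_Q(P\|\bar P)=\int_0^1(1-s)\Phi(s)\,ds$.

Fix $S$, and let $y$ attain the minimum in $P_s^\sharp(S)$. For a ball $F$ with $y\in F\subseteq S$, consider the observation that lists $\mathcal Y\setminus F$ in a fixed order and then accepts $y$. Its probability under $P_s$ is $q\sum_{F':\,y\in F'\subseteq F}P_s(F')$, where $q\ge\eta^m$ does not depend on the source. Its term in $\Phi(s)$ shows that
$$\Big(\sum_{F':\,y\in F'\subseteq F}\Delta(F')\Big)^2\le\eta^{-m}P_s^\sharp(S)\Phi(s).$$
As $F$ varies, the sums on the left form a unitriangular system under inclusion. Inverting it gives $\Delta(S)^2\le CP_s^\sharp(S)\Phi(s)$. Hence $\psi\le C\Phi$, which proves (B.2). ∎

## Appendix C: Proofs of Theorem 5 and Corollary 6

Write $b_F=1-Q(F)$. Under standard feedback,
$$M_{P,Q}(j+1,y)=Q(y)\sum_{F\ni y}P(F)b_F^{\,j}\qquad(j\ge0).$$
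For a source $P$ and a full-support source $\bar P$, put $\Delta=P-\bar P$ and $W=(P+\bar P)/2$. For a fixed letter $y$, put $f_j=\sum_{F\ni y}\Delta(F)b_F^j$ and $h_j=\sum_{F\ni y}W(F)b_F^j$. The inequality $\sum(p-q)^2/(p+q)\le2D_{\rm KL}(p\|q)$ gives
$$f_j^2\le4h_j\,D_Q(P\|\bar P)/Q(y).\tag{C.1}$$

**Lemma 13.**

*(i) Fix $\kappa>0$. Let $y\in S$ with $Q(y)\ge\kappa$. Suppose that all other balls containing $y$ have $b_F\le a$, where $0<a\le b_S-\kappa$. Then $\Delta(S)^2\le C\,W(S)^{2-\gamma(a,b_S)}D_Q(P\|\bar P)$.*

*(ii) Fix a flat configuration, $a,b\in(0,1)$ and $\gamma\in[1,2]$ with $b^\gamma<a^{\gamma-1}$. Suppose that $b_S\le b$, and that each $y\in S$ lies in a ball $F$ with $w_0(F)>0$ and $b_F\ge a$. Then $\mathcal I_\epsilon(Q)\le C\epsilon^{\gamma-2}$ for $\epsilon\le1/2$.*

For $a<b$, the numerical condition in (ii) holds whenever $1\le\gamma<\gamma(a,b)$. It is stable under small changes of $a$ and $b$.

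*Proof.* (i) Let $E$ be the shift $f_j\mapsto f_{j+1}$. Applying $\prod_{F\ni y,\,F\ne S}(E-b_F)$ to $f_j$ leaves only $\Delta(S)b_S^j\prod_F(b_S-b_F)$. Since $h_j$ is nonincreasing, (C.1) gives
$$\Delta(S)^2\le C\,b_S^{-2j}\big(W(S)b_S^j+a^j\big)D_Q(P\|\bar P).$$
If $\gamma(a,b_S)=2$, take $j=0$. Otherwise take $j=\lceil\ln(1/W(S))/\ln(b_S/a)\rceil$. Then $a^j\le W(S)b_S^j$ and $b_S^{-j}\le\kappa^{-1}W(S)^{1-\gamma(a,b_S)}$, as required.

(ii) For $y\in S$,
$$M_{P_\epsilon,Q}(j+1,y)\ge cQ(y)\max\{\epsilon b_S^j,a^j\}\ge cQ(y)(\epsilon b_S^j)^{2-\gamma}a^{(\gamma-1)j}.$$
Thus $\mathcal I_\epsilon(Q)\le C\epsilon^{\gamma-2}\sum_j(b^\gamma/a^{\gamma-1})^j$. ∎

*Upper bound in Theorem 5.* Fix a round and condition on the past. Let $I$ be the mean of $D_{Q_t}(P\|\bar P)$ over the choice of action. Use the subscript $y$ for the ball $\{y\}$. Let $Q^*$ be optimal for $P$, and put $u=Q^*-\bar Q$. The quantity
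$$\Gamma=\operatorname{gap}_P(\bar Q)+\operatorname{gap}_{\bar P}(Q^*)=L_\Delta(\bar Q)-L_\Delta(Q^*)$$
satisfies, by Lemma 1,
$$c\sum_SW(S)u(S)^2\le\Gamma\le C\sum_S|\Delta(S)u(S)|.\tag{C.2}$$
Since $u(G)=\sum_{y\in G}u(y)$, Cauchy–Schwarz gives $\Gamma\le C(\chi_G+\sum_y\chi_y)$, where
$$\chi_y=\frac{\Delta_y^2}{W_y},\qquad\chi_G=\frac{\Delta(G)^2}{W(G)+\min_{y\in G}W_y}.$$

The greedy action has probability at least $1/2$, so (C.1) gives $\chi_0\le CI$. At each $y\in G$ we have $b_yf_0-f_1=(b_y-b_G)\Delta(G)$ and $b_y-b_G\ge\eta$. Hence also $\chi_G\le CI$.

The probe of $y$ lowers the mass of no ball except $\{y\}$, so it adds at most $g(\eta)P_y$ to the cost. Considering separately $P_y\le2\bar P_y$ and $P_y>2\bar P_y$ shows that
$$P_y\le2\bar P_y+3\chi_y.\tag{C.3}$$
The mean gap of the round is therefore at most $C(r+I+\sum_{y\in G}\chi_y)$.

Let $a=\bar Q(0)$, and let $\gamma_+,\gamma_-$ be the corresponding arguments of $\alpha$ in the theorem. We have $b_G=a$ at the greedy action and at every probe. Also $b_y\ge a+(m-2)\eta$ at the greedy action, and $b_y=1-\eta$ at the probe of $y$. Lemma 13(i) and $|\Delta_y|\le2W_y$ give
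$$\chi_y\le C\min\big\{W_y,\ IW_y^{1-\gamma_+},\ IW_y^{1-\gamma_-}/\pi_y\big\}.\tag{C.4}$$
If $W_y\le r$, this is at most $Cr$. Otherwise $1/\pi_y\le4mW_y/r$, and
$$\min\{W_y^{1-\gamma_+},W_y^{2-\gamma_-}/r\}\le r^{-\alpha/(1-\alpha)}\le T^{\alpha^*},\qquad\alpha=\alpha(\gamma_+,\gamma_-).$$
Indeed, the first entry decreases in $W_y$, the second is nondecreasing, and they meet where $W_y^{1+\gamma_+-\gamma_-}=r$.

So the mean gap is at most $C(r+T^{\alpha^*}I)$. Lemma 3 gives regret $O(T^{\alpha^*}\log T)$.

*Lower bound in Theorem 5.* Take $Q_0$ with free set $\mathcal Y$, and put $a=Q_0(0)$ and $b=1-Q_0(1)$. Let $w_0$ be the indicator of the two balls $\{0\}$ and $G$, and let $w_1$ be the indicator of the singletons. With $S=\{1\}$ and $u=e_1-e_2$, this is a flat configuration.

Choose $1\le\gamma_-<\gamma(a,1-\eta)$ and $\gamma_-\le\gamma_+<\gamma(a,b)$. Every action has $b_S\le1-\eta$. By (1), a small $\operatorname{gap}_{P_0}$ forces $b_G$ close to $a$, and a small $\operatorname{gap}_{P_1}$ forces $b_S$ close to $b$. Lemma 13(ii) therefore verifies the hypothesis of Lemma 11 for small $\kappa$.

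Let $a^*$ attain the maximum defining $\alpha^*$. Taking $Q_0$ near $(a^*,1-a^*-(m-2)\eta,\eta,\ldots,\eta)$, and $\gamma_\pm$ near their upper limits, brings $\alpha(\gamma_+,\gamma_-)$ arbitrarily close to $\alpha^*$. ∎

*Proof of Corollary 6.* Proposition 2 and Theorem 4 confine the exponent to $[0,1/2]$. Theorem 7 gives $1/2$. Lossless coding gives $0$, since the reconstruction reveals the ball and full feedback can be simulated.

The function $\alpha^*(m,\cdot)$ is continuous. As $\eta\uparrow1/m$, it tends to $1-\ln(m-1)/\ln m$. As $\eta\downarrow0$, the choice $a=1-2(m-2)\eta$ gives $\gamma_+\to2$ and $\gamma_-\to(2m-4)/(2m-5)$. Its range therefore contains
$$\Big(1-\frac{\ln(m-1)}{\ln m},\ \frac{2m-5}{6m-16}\Big).$$
For $m=3$ and $m=4$, these intervals contain $(0.37,0.5)$ and $(0.21,0.375)$. As $m$ grows, the left endpoint tends to $0$ while the right one stays above $1/3$. Together they cover $(0,1/2)$.

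Now let $m=3$ and $\eta=1/4$. Then $1/\alpha=2+(1-\xi_-)/\xi_+$, where
$$\xi_-=\frac{\ln(4/3)}{\ln(3/(4a))},\qquad\xi_+=\frac{-\ln(a+1/4)}{\ln(1+1/(4a))}\le1.$$
At $a=1/2$, the ratio $(1-\xi_-)/\xi_+$ equals $k=\ln(9/8)/\ln(4/3)<0.41$, and $\alpha=2-\log_23$. It remains to show that $\xi_-+k\xi_+\le1$ on $[1/4,1/2]$.

For $a\le0.46$, this follows from $\xi_-\le0.589$. On $[0.46,0.5]$, differentiation gives $\xi_-'\ge2.4$ and $\xi_+'\ge-1/(0.71\ln1.5)>-3.5$. So $\xi_-+k\xi_+$ increases to its value $1$ at $a=1/2$. ∎

## Appendix D: Proof of Theorem 7

The balls are distinct proper subsets of equal size, and no word lies in all of them. Theorem 4 gives the full-feedback rate. By Proposition 2, only $\mathfrak R^{\mathsf s}_T=\Omega(\sqrt T)$ remains.

Let $n=\ell-2$, so that $d<n$. Write words as $(x_1,x_2,x')$ with $x'\in\{0,1\}^n$, and index balls by their centers. Set
$$w_1\equiv1,\qquad w_0(x)=\mathbf 1\{x_1=x_2\}\,\beta^{|x'|},\qquad\beta=\frac d{n-d+1}\le1.$$
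Let $\phi_k(y')=\sum_{x':\,|x'\oplus y'|\le k}\beta^{|x'|}$. As $\beta\le1$, each $\phi_k$ is maximized at $y'=0$. The load of $w_0$ at $y$ is $\phi_d(y')+\phi_{d-2}(y')$ if $y_1=y_2$, and $2\phi_{d-1}(y')$ otherwise. These agree at $y'=0$, because $\binom nd\beta=\binom n{d-1}$. Thus $Z=\{0,1\}^2\times\{0^n\}$ lies in $Z(w_0)$, and also in $Z(w_1)=\mathcal Y$.

Let $u=e_{(0,1,0^n)}-e_{(1,0,0^n)}$. By symmetry, it sums to zero on every ball in the support $\mathcal F$ of $w_0$. Let $S$ have center $(0,1,x')$ with $|x'|=d-1$. Then $u(S)=1$ and $0^\ell\in S$. Any $Q_0$ with free set $Z$ completes a flat configuration.

We claim that $Q^\circ=\eta\mathbf 1+(1-m\eta)e_{0^\ell}$ is determined by its masses on $\mathcal F$. An action with the same masses can put mass above the floor only on words $y$ that lie in exactly the same members of $\mathcal F$ as $0^\ell$. Consider the centers $(0,0,x')$. They show that in $\{0,1\}^n$, the ball of radius $d-y_1-y_2$ about $y'$ equals the ball of radius $d$ about $0^n$. Since $d<n$, this forces $y=0^\ell$.

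Put $a=\eta(m-|S|)\in(0,1)$, and choose $b\in(a,\sqrt a)$. Every action has $b_F\ge a$ for all balls, and $Q^\circ$ has $b_S=a$. By the claim and compactness, $b_S\le b$ for every action whose masses on $\mathcal F$ are close enough to those of $Q^\circ$.

Choose $Q_0$ close to $Q^\circ$, and then $\kappa$ small. By (1), $\operatorname{gap}_{P_0}(Q)\le\kappa$ implies $b_S\le b$. Since $d\ge1$, the family $\mathcal F$ covers $\mathcal Y$. Lemmas 13(ii) and 11 now apply with $\gamma_\pm=2$. ∎

## Appendix E: Proof of Theorem 8

By Lemma 1, the optimal set of $P_0$ is $\Sigma$. Put $a_1=(1-s_1+s_2)/2$ and $a_2=(1+s_1-s_2)/2$. On $\Sigma$, all ball masses and $Q(1),Q(2)$ are bounded below, and
$$b_{12}<b_{13}=a_1<b_{24}=a_2<b_{34}.$$
Along the segment, $b_{14}$ ranges over $[s_2,1-s_1]$, whose midpoint is $a_1$. Similarly, $b_{23}=1-b_{14}$ ranges over $[s_1,1-s_2]$, whose midpoint is $a_2$.

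*Lower bound.* Let $w_1$ be the indicator of $14$ and $23$, let $S=14$, and let $u=(1,-1,-1,1)$. Take $Q_0$ in the relative interior of $\Sigma$ with $b_{14}<a_1$. This is a flat configuration, and $S$ is covered by $13$ and $34$.

A small $\operatorname{gap}_{P_0}$ forces the action near $\Sigma$. If $\operatorname{gap}_{P_1}$ is also small, then $b_{14}<a_1$. So Lemmas 13(ii) and 11 apply with $\gamma_+=2$ and any $1\le\gamma_-<\gamma(a_1,1-s_1)$. The same argument applies to $S=23$, covered by $24$ and $34$. As $\alpha(2,\gamma)=1/(4-\gamma)$, the lower bound follows for every $\delta>0$.

*Identifiability.* We show that for $Q\in\Sigma$, the values $M_{\Delta,Q}(j,y)$ with $j\le3$ determine $\Delta$. Write $q_i=Q(i)$. At a letter $y$ with $q_y>0$, the balls $yy'$ with distinct $q_{y'}$ are separated by a Vandermonde system.

- If $q_3=q_4$, then $q_1>q_2>q_3>0$. Letters $3$ and $4$ determine every coordinate except $12$, which letter $1$ then determines.
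- If $q_3<q_4$, then $q_3<q_4<q_1$. Letter $2$ determines $12,23,24$. Letter $1$ then determines $13,14$, and letter $4$ determines $34$.
- The case $q_4<q_3$ is symmetric.

Compactness and Pinsker's inequality give $\|\Delta\|^2\le CD_Q(P\|\bar P)$ in a neighborhood of $\Sigma$.

*Upper bound.* Put the uniform prior on $P'$. Lemma 3 still holds by data processing. Every optimizer for a source in the class has $\operatorname{gap}_{P_0}=O(\delta)$. For small $\delta$ it therefore lies near $\Sigma$, where (C.2) is valid.

As probes, use the two endpoints of the line $\{\bar Q+zu\}$ in the simplex. Play each with probability
$$\pi=\tfrac14\min\big\{1,\ r/(\bar P(14)+\bar P(23))\big\},$$
and otherwise play $\bar Q$. The probes change only the masses of $14$ and $23$.

Put $\omega=W(14)+W(23)$ and $\chi=(\Delta(14)^2+\Delta(23)^2)/\omega$. These two balls are complementary, so (C.2) gives $\Gamma\le C(\|\Delta\|^2+\chi)$. Applying (C.3) to their total probability, the mean gap of a round is at most $C(r+I+\chi)$.

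Identifiability gives $\chi\le CI/\omega$. Apply Lemma 13(i) at letter $1$ for the probe with $Q(4)=0$, and at letter $2$ for the probe with $Q(3)=0$. This gives $\chi\le CI\omega^{1-\gamma'}/\pi$, for some $\gamma'\le2$ that tends to $\gamma^*$ as $\delta\downarrow0$. Also $\chi\le4\omega$.

These bounds are (C.4) with $(\gamma_+,\gamma_-)=(2,\gamma')$. With $r=T^{1/(4-\gamma')-1}$, the same calculation gives regret $O(T^{1/(4-\gamma')}\log T)$.

Finally, $\gamma^*$ is continuous on a connected parameter set. It tends to $1$ as $(s_1,s_2)\to0$, and equals $2$ near $(3/4,1/4)$. This gives the stated range. ∎

## Appendix F: Proof of Theorem 9

The upper bound is Proposition 2. For the lower bound, use the family (B.1). Since $\big||S_1|-|S_2|\big|\eta<1/2\le1-m\eta$, some $\theta\in(0,1)$ has $Q^\theta(S_1)=Q^\theta(S_2)=:p$. For large $T$, put
$$\lambda=T^{-1/4},\qquad P=P^\theta,\qquad P'=P+\lambda(e_{S_1}-e_{S_2}).$$
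The derivative of $L_{P'}$ at $Q^\theta$ along $e_{y_1}-e_{y_2}$ is $2\lambda g'(p)$. If $Q'$ is optimal for $P'$, it follows that
$$c\lambda^2\le\operatorname{gap}_{P'}(Q^\theta)\le C\lambda\max_i|Q'(S_i)-p|.$$
By (1), $\operatorname{gap}_P+\operatorname{gap}_{P'}\ge c\lambda^2$ at every action.

Under cost feedback, $M_i=M_{S_i,Q}$ is geometric with parameter $Q(S_i)\in[\eta,1-\eta]$, and $M_{P',Q}\ge c(M_1+M_2)$. Hence
$$D_Q(P\|P')\le C\lambda^2\sum_j\frac{(M_1(j)-M_2(j))^2}{M_1(j)+M_2(j)}\le C\lambda^2D_{\rm KL}(M_1\|M_2)\le C\lambda^2\big(Q(S_1)-Q(S_2)\big)^2.$$
By (1), this is at most $C\lambda^2\operatorname{gap}_P(Q)$. Lemma 10 with $r=\lambda^2$ gives $\Omega(\sqrt T)$. ∎
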